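\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Staffing When Trips Must Be Packed into Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Erlang--S$^*$ queue sends a server to charge with a fixed probability $p$. We replace this coin by a battery. Customers arrive at rate $\lambda$ with energy requirements of arbitrary law $F$, and a manager assigns servers and orders recharges. We assume that recharges are complete, that a charge lasts at most $K$ services, and that service and charging times obey hazard-rate bounds. A packing problem gives a lower bound $c^*$ on the fleet. For an ordinary battery and exponential times, $c^*$ is the Erlang--S$^*$ critical capacity with $p$ equal to the bin-packing constant of $F$. Our main theorem applies when the order of trips within a charge is immaterial. It shows that $c^*+\beta\sqrt\lambda$ servers can be run so that no served customer waits and at most $C\sqrt\lambda/(1+\beta)$ customers are lost per unit time, with $C$ independent of $F$. The order $\sqrt\lambda$ cannot be improved in general. When the order of trips matters, as under a proportional energy reserve, square-root staffing can fail. For exponential service, the worst-case order is then exactly $\sqrt{\lambda\log\lambda}$ if customers can wait and $\sqrt\lambda\,(\log\lambda)^{3/4}$ if they cannot.
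\end{abstract}

\section{Introduction}

A delivery drone spends more time charging than flying. The commercial models tabulated by Fuentes-Quezada and Pender \cite{FP} fly for 32 to 55 minutes and then charge for 90 to 120 minutes. The size of a fleet therefore depends heavily on how many deliveries are obtained from each charge. Their Erlang--S$^*$ queue summarizes this by a probability $p$ of charging after a service. With arrival rate $\lambda$, service rate $\mu$ and charging rate $\gamma$, it leads to the staffing rule
\begin{equation}\label{eq:ES}
c=c^*+z\sqrt{c^*},\qquad c^*=\frac{\lambda}{\mu}+\frac{\lambda p}{\gamma},
\end{equation}
in the tradition of Halfin and Whitt \cite{HW} and Garnett et al.\ \cite{GMR}. Kulikov et al.\ \cite{KFP} solve the corresponding loss system. In both papers charging is independent of the state, and \cite{FP} lists state-dependent charging decisions as open.

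In an actual fleet, $p$ results from the dispatcher's decisions. A drone with twelve minutes of flight left is useless for a long delivery and ideal for an eleven-minute one. Each charge is thus a bin into which trips are packed. Good packing has a price, because a drone that waits for a trip of the right length is idle. Under square-root staffing only $O(\sqrt\lambda)$ drones are idle on average, and only a fraction $O(1/\sqrt\lambda)$ of the charges may be wasted. It is not clear that both requirements can be met, especially when $F$ has a continuum of values and its optimal packings are rigid.

The literature on electric fleets provides part of the context. Varma et al.\ \cite{VCM} obtain second-order fleet requirements in a deterministic spatial model, where the friction comes from driving to customers and chargers. Af\`eche et al.\ \cite{ABZ} study battery-aware repositioning and charging. Packing also appears in the service systems of Stolyar \cite{Sto} and Hong et al.\ \cite{HXW}, and the latter obtain a square-root optimality gap. There, jobs of finitely many types share a server simultaneously. Here, jobs use a battery one after another, and a bound that is uniform in $F$ cannot depend on a number of types.

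Stochastic bin packing provides the rest. For an arbitrary size distribution, Rhee and Talagrand \cite{RT93} pack $n$ items online within $O(\sqrt n\log^{3/4}n)$ bins of the optimum. For uniform sizes and unknown $n$, Shor \cite{Shor86,Shor91} shows that the best possible waste has order $\sqrt{n\log n}$. Liu and Li \cite{LL} remove the logarithm when $n$ is known. These results place no cost on keeping a bin open, which is the main cost in a fleet. Their logarithms come from planar matching \cite{AKT,LS,RT88}, whose use in a queueing model goes back at least to Coffman and Leighton \cite{CL}.

In this paper we show that a fleet can avoid these logarithms, and we identify the property that lets it do so. If the trips on one charge can be flown in any order, then every kind of trip can sometimes be the first on a fresh battery. A partly used battery therefore sees more suitable requests than it needs, and waits very little. The random imbalance between kinds of trips is stored in the batteries of drones that are in flight, where it costs no idleness. We implement this idea with a closed product-form network of tokens. If the order of trips matters, this freedom can be lost, and the logarithms return.

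\subsection{Contributions of the Paper}
All results hold under Assumptions~\ref{as:battery} and~\ref{as:time}: a monotone battery rule with at most $K$ trips per complete recharge, and bounds on hazard rates.
\begin{enumerate}
\item A critical capacity $c^*$, defined by a packing problem, which bounds every policy (Theorem~\ref{thm:fluid}).
\item Square-root staffing around $c^*$ for every order-free battery rule and every $F$, with a constant that does not depend on $F$ (Theorem~\ref{thm:main}). This is the main result.
\item A matching lower bound for the ordinary battery, when charging times do not depend on the energy used and $F$ has a bounded density and packs perfectly (Theorem~\ref{thm:lower}).
\item The exact worst-case orders for general battery rules with exponential service. They exceed $\sqrt\lambda$ and depend on whether customers can wait (Theorems~\ref{thm:general} and~\ref{thm:reserve}).
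\end{enumerate}

\subsection{Organization of the Paper}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:fluid} identifies the critical capacity. Section~\ref{sec:free} treats order-free rules, and Section~\ref{sec:order} treats rules under which order matters. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app}.

\section{The battery model}\label{sec:model}

\subsection{Model construction}
Customers form a Poisson process of rate $\lambda$. Each has an independent energy requirement $X\in[0,1]$ with law $F$, which is observed on arrival. A waiting customer abandons at rate $\theta\in(0,\infty]$. The case $\theta=\infty$ is the loss system. Given $X=x$, the service time $T$ has law $G_x$.

There are $c$ identical servers, each of which is serving, charging or idle. A \emph{mission} is the list $\x=(x_1,\dots,x_k)$ of requirements that a server handles between two recharges. A \emph{battery rule} consists of a Borel set $\M$ of permitted missions and, for each $\x\in\M$, the law $R_\x$ of the time needed to return to full charge. We write $r(\x)$ for its mean. Service and charging times are conditionally independent of the past, are learned only when they end, and cannot be interrupted.

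Write $\x'\preceq\x$ if the nonempty list $\x'$ is obtained from $\x$ by deleting or decreasing entries.

\begin{assumption}\label{as:battery}
A permitted mission has at most $K$ entries, and $(x)\in\M$ for $F$-almost every $x$. If $\x\in\M$ and $\x'\preceq\x$, then $\x'\in\M$ and $R_{\x'}$ is stochastically no larger than $R_\x$.
\end{assumption}

\begin{assumption}\label{as:time}
There is $b\ge1$ such that every $G_x$ and every $R_\x$ has a density whose hazard rate $h$ satisfies $h(t)\le b$ for all $t$, and $h(t)\ge1/b$ for $t\ge b$.
\end{assumption}

The bound $K$ is automatic if take-off and landing use a fixed share of the battery. Assumption~\ref{as:time} covers exponential times. It also covers a flight proportional to $X$ followed by an exponential hand-over, and a bounded charging curve followed by an exponential docking time. It is preserved under mixtures, and it places all means and mean residual times in $[1/b,2b]$.

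\subsection{Battery rules}
A rule is \emph{order-free} if $\M$ and $R_\x$ are invariant under permutations of the entries. The ordinary battery is the \emph{additive rule}, which permits a mission with $k\le K$ entries when
\[
x_1+\dots+x_k\le1.
\]
It is order-free whenever the charging time depends only on the energy used.

The \emph{reserve rule} with margin $\vartheta>0$ lets a trip start only if the remaining charge is at least $1+\vartheta$ times its requirement:
\[
x_1+\dots+x_{i-1}+(1+\vartheta)x_i\le1,\qquad i=1,\dots,k.
\]
It favors flying long trips first, so it is not order-free.

\subsection{Policies}
The system starts empty, with full batteries. A policy decides when an idle server recharges and when it takes a customer, subject to its mission remaining in $\M$. Policies know the model and may randomize and use the whole past, but not the future. If $N_{\rm Ab}(t)$ counts abandonments, the abandonment rate is
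\[
\alpha:=\limsup_{t\to\infty}\frac{\E N_{\rm Ab}(t)}{t}.
\]

\section{Critical Capacity}\label{sec:fluid}

A \emph{packing} of $F$ is a measure $\nu$ on $\M$ such that $\int\sum_i\delta_{x_i}\,\nu(d\x)=F$. It gives the number of missions of each kind per customer. Define
\begin{equation}\label{eq:cstar}
\tau:=\inf_\nu\int r(\x)\,\nu(d\x),\qquad c^*:=\lambda(\E T+\tau).
\end{equation}

\begin{theorem}[Capacity bound]\label{thm:fluid}
Under Assumptions~\ref{as:battery} and~\ref{as:time}, every policy satisfies $c\ge c^*-4b\alpha$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fluid}.
\end{proof}

\begin{remark}
Let $p^*:=\inf_\nu\nu(\M)$. If service and charging times are exponential with constant rates $\mu$ and $\gamma$, then $c^*=\lambda/\mu+\lambda p^*/\gamma$, which is \eqref{eq:ES} with $p=p^*$. For the additive rule with $X\ge1/K$, the number $p^*$ is the classical bin-packing constant: the limiting number of bins per item in an optimal offline packing \cite{Rhee}.
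\end{remark}

We measure the second-order requirement by the \emph{excess}
\[
\D(\lambda):=\inf\ \max\{c-c^*,\ \alpha\},
\]
where the infimum is over all $c$ and all policies. By Theorem~\ref{thm:fluid}, the optimal cost $\inf(c+a\alpha)-c^*$ has the same order as $\D(\lambda)$ for every abandonment penalty $a>4b$. Square-root staffing is the statement that $\D(\lambda)=O(\sqrt\lambda)$.

\section{Staffing for Order-Free Rules}\label{sec:free}

\subsection{The square-root rule}

\begin{theorem}[Square-root staffing for every $F$]\label{thm:main}
Let Assumptions~\ref{as:battery} and~\ref{as:time} hold, and let the battery rule be order-free. There is a constant $C$, depending only on $K$ and $b$, with the following property. For all $\lambda\ge1$, $\theta\in(0,\infty]$, $\beta\ge0$ and
\[
c\ge c^*+\beta\sqrt\lambda,
\]
there is a policy under which no served customer waits and
\[
\alpha\le\frac{C\sqrt\lambda}{1+\beta}.
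\]
In particular, $\D(\lambda)=O(\sqrt\lambda)$ uniformly in $F$.
\end{theorem}
\begin{proof}
The policy is described next and analyzed in Appendix~\ref{app:main}.
\end{proof}

The law $F$ may have atoms or be singular, and its optimal packings need no regularity.

\subsection{The token policy}\label{sec:policy}
We first describe a \emph{plan} that draws on an unlimited pool of full servers. It uses constants $\eta\in(0,1]$ and $\rho_0\ge1$, which are fixed in the proof and depend only on $K$ and $b$.

\paragraph{Patterns.}
This step is the linear grouping of Fernandez de la Vega and Lueker \cite{FL}. Let $d=\lceil\sqrt\lambda\rceil$. Write $X=F^{-1}(U)$ with $U$ uniform, randomizing at atoms, and call $\lceil dU\rceil$ the customer's \emph{type}. Put $y_j=F^{-1}(j/d)$.

A \emph{pattern} is a list $\pi=(j_1,\dots,j_k)$ of types below $d$ such that $(y_{j_1},\dots,y_{j_k})\in\M$. Let $R_\pi$ and $r_\pi$ be the charging law and mean of that mission. Take a basic optimal solution of
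\begin{equation}\label{eq:LP}
\min_{f\ge0}\ \sum_\pi r_\pi f_\pi
\quad\text{subject to}\quad
\sum_\pi f_\pi\,\#\{i:j_i=j\}=\frac1d,\qquad 1\le j<d.
\end{equation}
It uses fewer than $d$ patterns. A customer of type $j<d$ is sent to one position $(\pi,i)$ with $j_i=j$, chosen with probability $df_\pi$. The positions of $\pi$ then receive independent Poisson streams, each of rate $\rho_\pi=\lambda f_\pi$.

A customer is served \emph{solo} if a full server takes it and recharges immediately afterwards. We serve solo all customers of type $d$, and all customers of patterns with $k=1$ or $\rho_\pi<\rho_0$.

\paragraph{Tokens.}
Fix one of the remaining patterns. Let $\rho=\rho_\pi$, and let $m$ be the sum of the mean service times at its $k$ positions. Arrange $k$ stations in a cycle, one for each position, and create
\[
N=k\lceil(m+\eta)\rho/k\rceil
\]
tokens. Each station is the \emph{home} of $N/k$ of them. A token waiting at its home is a \emph{resident} and holds no server. A token waiting elsewhere is a \emph{visitor} and holds an idle server. A customer arriving at position $i$ is handled as follows.
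\begin{enumerate}
\item If station $i$ has visitors, the server of the longest-waiting visitor takes the customer.
\item Otherwise, if it has a resident, that token draws a full server, which takes the customer.
\item Otherwise the customer is served solo.
\end{enumerate}
A token stays with its server during the service and then joins station $i+1$. If this station is its home, the server leaves to recharge.

Each server thus flies one lap, starting from the home of its token. Its mission is dominated by a cyclic rotation of the pattern, and is permitted because the rule is order-free.

All recharges within the pattern, including those in case 3, are padded with idle time so that they have law $R_\pi$. In terms of distribution functions, a recharge of length $t$ after mission $\x$ is extended to $R_\pi^{-1}(R_\x(t))$. This is almost surely at least $t$, and is independent of the past.

\paragraph{The finite fleet.}
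The manager starts the plan in a simulated stationary state. A mission is \emph{dropped} if it is in progress at time $0$, or if all $c$ servers are committed when it begins. The customers of a dropped mission are left unserved, and its service and charging times are simulated. Dropping therefore does not affect the law of the plan. Following a simulated system in this way is a familiar device; see for example \cite{HXW}.

\begin{remark}
The mechanism is as follows. About $\eta\rho$ tokens wait at the stations, so a station is empty with probability $O(1/\rho)$, and case 3 occurs at rate $O(1)$. Visitors have priority and supply only part of a station's traffic, so only $O(1)$ of the waiting tokens hold a server. Each of the $O(\sqrt\lambda)$ patterns has a buffer of order $\rho$ and pays for one of order $1$.
\end{remark}

\subsection{A matching lower bound}
Under the additive rule $p^*\ge\E X$, and $F$ \emph{packs perfectly} if equality holds. For $K\ge2$, every law that is symmetric about $1/2$ does so.

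\begin{theorem}[The cost of fitting trips]\label{thm:lower}
Let Assumptions~\ref{as:battery} and~\ref{as:time} hold for the additive rule, with a charging law that does not depend on the mission. If $F$ has a bounded density and packs perfectly, then $\D(\lambda)=\Theta(\sqrt\lambda)$ as $\lambda\to\infty$, for every $\theta\in(0,\infty]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The proof makes no use of fluctuations in total demand. The search for a battery that fits is a second source of square-root safety staffing, which the Erlang--S$^*$ model does not contain.

\section{Staffing When Order Matters}\label{sec:order}

Define
\[
\Psi_\theta(\lambda):=
\begin{cases}
\sqrt{\lambda\log\lambda}, & \theta<\infty,\\[1mm]
\sqrt\lambda\,(\log\lambda)^{3/4}, & \theta=\infty.
\end{cases}
\]

\begin{theorem}[General battery rules]\label{thm:general}
Let Assumptions~\ref{as:battery} and~\ref{as:time} hold, and let every $G_x$ be exponential with the same rate $\mu$. For $\lambda\ge2$ and $c=\lceil c^*\rceil$, some policy has $\alpha\le C\Psi_\theta(\lambda)$, where $C$ depends only on $K$, $b$ and $\theta$.
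\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

An arbitrarily small proportional reserve can make this bound tight. For $\vartheta\in(0,1]$, put $x_0=1/(2+\vartheta)$ and $\delta=1/50$. Let $F_\vartheta$ be the law under which a customer is equally likely to be
\begin{equation}\label{eq:Ftheta}
\text{\emph{long}, with } X=x_0+(1+\vartheta)\delta u,
\qquad\text{or \emph{short}, with } X=x_0-\delta u,
\end{equation}
where the \emph{mark} $u$ is uniform on $[0,1]$.

\begin{theorem}[Failure of square-root staffing]\label{thm:reserve}
Let Assumptions~\ref{as:battery} and~\ref{as:time} hold for the reserve rule with $\vartheta\in(0,1]$, $K\ge2$ and $F=F_\vartheta$, with a charging law that does not depend on the mission. For every $\theta\in(0,\infty]$,
\[
\liminf_{\lambda\to\infty}\frac{\D(\lambda)}{\Psi_\theta(\lambda)}>0.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:reserve}.
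\end{proof}

Both proofs are reductions to the matching theorems stated in Appendix~\ref{app:facts}. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Battery rule & Customers can wait & Loss system\\
\midrule
Order-free & $\sqrt\lambda$ & $\sqrt\lambda$\\
General & $\sqrt{\lambda\log\lambda}$ & $\sqrt\lambda\,(\log\lambda)^{3/4}$\\
\bottomrule
\end{tabular}
\caption{Exact order of $\D(\lambda)$ in the worst case over rules and laws $F$, for fixed $K\ge2$ and $b$ and exponential service with a common rate.}
\label{tab}
\end{table}

\section{A Worked Example}\label{sec:example}

Take a drone with 40 minutes of flight per charge and a mean recharge of 90 minutes, as in Table~1 of \cite{FP}. Suppose that the recharge time does not depend on the energy used and satisfies Assumption~\ref{as:time}. Let round trips be uniform between 10 and 30 minutes. Each also includes an exponential hand-over of mean 2 minutes that uses no energy.

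Then $X$ is uniform on $[1/4,3/4]$ and $p^*=1/2$. With $\lambda$ in orders per minute,
\[
c^*=\lambda(22+45)=67\lambda .
\]
By Theorem~\ref{thm:lower}, the excess over this figure has order exactly $\sqrt\lambda$. An operator who keeps a drone available only while it can fly the longest trip recharges after every delivery. That operator has $p=1$ and needs $112\lambda$ drones to first order.

\section{Conclusion and extensions}\label{sec:conclusion}

When trips are matched to batteries, the charging probability in the Erlang--S$^*$ staffing rule is replaced by a packing constant. Under our assumptions, a square-root safety margin suffices for every requirement law as long as trips can be reordered. Without that freedom the margin can grow by a power of $\log\lambda$, and for exponential service we have found the worst-case power.

The results determine orders. The constant in Theorem~\ref{thm:main} is not optimized and should not be used as a numerical prescription. Finding the best constant is open. We also do not cover partial recharges, an unbounded number of trips per charge, or deterministic durations. The proof uses the randomness of service times to mix tokens with different homes, and we do not know whether the theorem holds without it.

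\appendix
\section{Proofs and Technical Details}\label{app}

\subsection{Proof of Theorem~\ref{thm:fluid}}\label{app:fluid}
Call a mission \emph{closed} once its recharge has begun. Let $\nu_t$ be the expected empirical measure of the missions closed by time $t$. Let $\ell_t$ be the expected number of customers who arrived by $t$ and belong to no closed mission. Such a customer has abandoned, is waiting, or belongs to one of at most $c$ open missions. The expected number waiting is at most $\lambda/\theta$, so $\limsup\ell_t/t\le\alpha$.

Adding a one-trip mission for each of these customers turns $\nu_t$ into $\lambda t$ times a packing of $F$. Hence
\begin{equation}\label{eq:A1}
\int r\,d\nu_t\ge\lambda\tau t-2b\ell_t .
\end{equation}
The services begun by $t$ have expected total length at least $\lambda t\,\E T-2b\ell_t$. The recharges begun by $t$ have expected total length $\int r\,d\nu_t$. The expected part of these periods that lies after $t$ is at most $2bc$. If $\iota_t$ is the expected total idle time up to $t$, it follows that
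\begin{equation}\label{eq:A2}
\iota_t+\int r\,d\nu_t-\lambda\tau t\le(c-c^*)t+2b\ell_t+2bc .
\end{equation}
Combine the two inequalities, divide by $t$, and let $t\to\infty$. \qed

\medskip
We record a consequence for the lower bounds. Suppose that $r$ is constant, and put $D=\max\{c-c^*,\alpha,1\}$. Let $n_t=\nu_t(\M)$, and let $w_t=\E N_{\rm Ab}(t)/\theta$ be the expected total waiting time. By \eqref{eq:A1} and \eqref{eq:A2}, for all large $t$,
\begin{equation}\label{eq:budget}
\ell_t+\iota_t+w_t+|n_t-\lambda p^*t|\le CDt,
\end{equation}
where $C$ depends only on $b$ and $\theta$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
In this subsection $C$ depends only on $K$ and $b$, and may change from line to line. Let $Z(t)$ be the number of servers committed in the plan. A server is committed from the start of its mission to the end of its recharge, including any padding. We show that $Z$ exceeds $c^*$ by $O(\sqrt\lambda)$, and then bound the rate of dropped missions.

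\subsubsection*{Step 1: rounding}
The \emph{nominal load} is the sum of $\rho_\pi(m_\pi+r_\pi)$ over the patterns that have tokens, plus the offered load of the customers outside these patterns.

\begin{lemma}\label{lem:round}
The program \eqref{eq:LP} is feasible, and the nominal load is at most $c^*+C\rho_0\sqrt\lambda$.
\end{lemma}
\begin{proof}
Take a packing of cost at most $\tau+1/d$, and give each entry a type drawn from its conditional law given the requirement. Each type then has total mass $1/d$. Delete the entries of type $1$. An entry of type $j+1$ is at least $y_j$; replace it by $y_j$ and relabel it as type $j$. By Assumption~\ref{as:battery}, this gives a feasible solution of \eqref{eq:LP} with cost at most $\tau+1/d$.

Services contribute $\lambda\E T$ to the nominal load. The recharges of patterns with tokens or with $k=1$ contribute at most $\lambda(\tau+1/d)$. The remaining customers arrive at rate at most $\lambda/d+K\rho_0d$, and each needs a mean recharge of at most $2b$.
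\end{proof}

\subsubsection*{Step 2: a linear identity for the tokens}
Fix a pattern with tokens. We ignore the exact requirements within each type, as the plan does. Service times at position $i$ are then i.i.d., with a survival function $\bar G_i$ and a hazard rate $h_i$ that satisfy Assumption~\ref{as:time}. A token in service has a state $(i,a)$, consisting of its position and the elapsed service time. We use the following notation.
\begin{itemize}
\item $Q_i^\ell$ is the number of tokens with home $\ell$ waiting at station $i$. Also $Q_i=\sum_\ell Q_i^\ell$ and $Q=\sum_iQ_i$.
\item $I_i=Q_i-Q_i^i$ is the number of visitors at station $i$, and $I=\sum_iI_i$.
\item $H_i$ is the sum of the hazard rates of the tokens in service at position $i$.
\item $\Gamma_i$ is the part of $H_{i-1}$ due to tokens with home $i$.
\end{itemize}
Thus visitors reach station $i$ with intensity $H_{i-1}-\Gamma_i$.

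The token process is Markov. From any state it reaches, in bounded mean time, the finite set of states with no token in service. It therefore has a stationary law, and we work with a stationary version indexed by $t\in\mathbb R$. Versions for different patterns are taken to be independent.

Write $(f*Y)(t)=\int_{-\infty}^tf(t-s)Y(s)\,ds$, and define $f*dY$ in the same way. We need three terms.
\begin{itemize}
\item A kernel is \emph{short} if it is bounded in absolute value by $Ce^{-t/C}$.
\item A stationary process $\xi$ is \emph{small} if $|\E\xi|\le C$ and $\E\xi^2\le C\rho$.
\item A \emph{noise} is a stationary process whose value at $t$ is a compensated sum of jumps over $(-\infty,t]$. The jump at time $s$ must be bounded by $Ce^{-(t-s)/C}$, and the mean jump rate by $C\rho$.
\end{itemize}
A noise is small. Sums of boundedly many small processes are small, and so are convolutions of small processes with short kernels.

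Let $P_t$ be the semigroup of a token that never waits. Its age grows at unit speed, and it jumps from $(i,a)$ to $(i+1,0)$ at rate $h_i(a)$. Its stationary law is $\varpi(i,da)=\bar G_i(a)\,da/m$.

\begin{lemma}\label{lem:id}
Let $|\chi|\le C$ and $\varpi\chi=0$, and put $\psi_i(t)=P_t\chi(i,0)$. Each $\psi_i$ is short, and for every home $\ell$,
\begin{equation}\label{eq:id}
\sum_{\substack{\text{tokens in service}\\ \text{with home }\ell}}\chi(\text{state})
=M-\sum_i\psi_i*dQ_i^\ell,
\end{equation}
where $M$ is a noise. Moreover, $\Prob(|M|>\varepsilon\rho)\le2e^{-\varepsilon^2\rho/C}$ for $0<\varepsilon\le1$. The constants do not depend on $\eta$ or $\rho_0$.
\end{lemma}
\begin{proof}
From any age, the residual service time has density at least $b^{-1}e^{-bu}$ at each $u\ge b$. The time until the next entrance to $(1,0)$ is a sum of between $1$ and $K$ such independent times. Put $t_1=K(b+1)+1$. Restricting all but the last of these times to $[b,b+1]$ shows that the sum has density at least $1/C$ on $[t_1-1,t_1]$. The token then stays at position $1$ for one time unit with probability at least $e^{-b}$.

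So, from any state, $P_{t_1}$ dominates $1/C$ times Lebesgue measure on $\{1\}\times[0,1]$. Doeblin's theorem gives $\|P_t\chi\|_\infty\le Ce^{-t/C}$.

Fix $t$. For $s\le t$, let $Y_s$ be the sum of $P_{t-s}\chi$ over the tokens with home $\ell$ that are in service at time $s$. View a completion at position $i-1$ as a jump to $(i,0)$ followed by removal of the token. The aging and the jumps together form a martingale, by the definition of $P_t$. A removal subtracts $\psi_i(t-s)$ from $Y_s$ and raises $Q_i^\ell$ by one. A departure from station $i$ does the opposite. Since $Y_s\to0$ as $s\to-\infty$, we obtain \eqref{eq:id}.

The martingale has jumps bounded by $Ce^{-(t-s)/C}$ and total jump intensity at most $bN\le C\rho$. The tail bound is Bernstein's inequality for martingales with bounded jumps.
\end{proof}

We now bound $\Gamma_i$ from below. Let
\[
\phi(j,a)=b^{-1}\min\{1,(a-b)^+\}\,\mathbf 1\{j=i-1\},
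\qquad
\kappa=\frac{e^{-b(b+1)}}{4Kb^2}.
\]
Then $\phi(i-1,\cdot)\le h_{i-1}$. Since $\bar G_{i-1}(a)\ge e^{-ba}$, we also have $(\varpi\phi)N/k\ge4\kappa\rho$.

Apply \eqref{eq:id} with $\ell=i$ and $\chi=\phi-\varpi\phi$. If $\mathcal L$ is the generator of $P_t$, then $\mathcal L\phi$ is bounded and has $\varpi$-mean zero. Hence $\psi_j'=P_t\mathcal L\phi(j,0)$ is short, and integration by parts gives
\[
\psi_j*dQ_j^i=\psi_j(0)Q_j^i+\psi_j'*Q_j^i .
\]
At least $N/k-Q$ tokens with home $i$ are in service. Therefore
\begin{equation}\label{eq:home}
\Gamma_i\ge4\kappa\rho+M-C_0\bigl(Q+e^{-\,\cdot/C_0}*Q\bigr),
\end{equation}
where $C_0\ge1$ depends only on $K$ and $b$. We fix
\[
\eta=\frac{\kappa}{2C_0(1+C_0)} .
\]

\subsubsection*{Step 3: the product form}

\begin{lemma}\label{lem:pf}
If $\rho_0$ is large enough in terms of $K$ and $b$, then $H_i-\rho$ and $\rho\mathbf 1\{Q_i=0\}$ are small, and
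\[
\Prob(Q>2\eta\rho)+\Prob\bigl(H_i>(1+\kappa)\rho\bigr)\le Ce^{-\rho/C}.
\]
\end{lemma}
\begin{proof}
Forget the homes. A nonempty station releases a token at rate $\rho$, whichever token has priority. The tokens thus form a closed cycle of $k$ exponential single-server queues of rate $\rho$, separated by $k$ infinite-server queues. The stationary law is unique, because the states with no token in service communicate.

This law has the following product form \cite[Chapter~3]{Kel}, \cite{Bar}. Let $\omega$ be the set of states of the tokens in service. Let $\Pi$ be the law of a Poisson process with intensity $\rho\bar G_i(a)\,da$ at position $i$. Then the law of $(\omega,Q_1,\dots,Q_k)$ is proportional to $\Pi$ times counting measure, restricted to $|\omega|+\sum_iQ_i=N$.

The density of $\omega$ with respect to $\Pi$ is therefore proportional to
\[
\binom{N-|\omega|+k-1}{k-1}\mathbf 1\{|\omega|\le N\}\le C\rho^{k-1}.
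\]
Under $\Pi$, the count $|\omega|$ is Poisson with mean $\rho m$, and $\eta\rho\le N-\rho m\le\eta\rho+K$. Choose $\rho_0$ so that $\Pi(N-|\omega|\ge\eta\rho/2)\ge1/2$ whenever $\rho\ge\rho_0$. The normalizing constant is then at least $\rho^{k-1}/C$. It follows that the density of $\omega$ is at most $C$.

For each $\omega$, at most $C\rho^{k-2}$ queue vectors have $Q_i=0$. Thus $\Prob(Q_i=0)\le C/\rho$, and $\rho\mathbf 1\{Q_i=0\}$ is small.

Under $\Pi$, the variable $H_i$ is compound Poisson with mean $\rho$, variance at most $b\rho$, and jumps at most $b$. The density bound now gives $\E(H_i-\rho)^2\le C\rho$. Together with Chernoff's bounds for $H_i$ and $|\omega|$, it also gives the two tail estimates. Finally, flow balance yields $\E H_i=\rho\,\Prob(Q_i>0)=\rho-O(1)$.
\end{proof}

\subsubsection*{Step 4: few servers are idle}

\begin{lemma}\label{lem:idle}
We have $\E e^{I/C}\le C$.
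\end{lemma}
\begin{proof}
Since $Q\le N$, Lemma~\ref{lem:pf} gives $\E(Q-2\eta\rho)^+\le Ce^{-\rho/C}$. By the choice of $\eta$, the term subtracted in \eqref{eq:home} is at most $\kappa\rho$ plus a nonnegative variable of mean at most $Ce^{-\rho/C}$. Markov's inequality and the tail bound on $M$ give $\Prob(\Gamma_i<2\kappa\rho)\le Ce^{-\rho/C}$. Hence the event
\[
B=\{H_{i-1}-\Gamma_i>(1-\kappa)\rho\}
\]
has probability at most $Ce^{-\rho/C}$.

Visitors have priority, so $I_i$ decreases at rate $\rho$ whenever it is positive. Equating the rates of up- and down-crossings,
\begin{align*}
\rho\,\Prob(I_i=n+1)&=\E[H_{i-1}-\Gamma_i;\,I_i=n]\\
&\le(1-\kappa)\rho\,\Prob(I_i=n)+bN\,\Prob(B,\,I_i=n).
\end{align*}
Multiply by $z^{n+1}/\rho$, where $z>1$, and sum over $n\le N$:
\[
\E z^{I_i}\le1+z(1-\kappa)\,\E z^{I_i}+Cz^{N+1}e^{-\rho/C}.
\]
As $N\le C\rho$, we can choose $z>1$, depending only on $K$ and $b$, so that $z(1-\kappa)<1$ and the last term is bounded. Then $\E z^{I_i}\le C$. H\"older's inequality over the $k$ stations completes the proof.
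\end{proof}

\subsubsection*{Step 5: the number of committed servers}
The queues $Q_i$ range over an interval of length of order $\rho$. We must show that this does not make the number of charging servers fluctuate on that scale.

\begin{lemma}\label{lem:Z}
For every $L\ge1$ there is $C_L$, depending only on $K$, $b$ and $L$, such that
\[
\Bigl\|\sup_{0\le t\le L}\bigl(Z(t)-c^*\bigr)^+\Bigr\|_2\le C_L\sqrt\lambda .
\]
\end{lemma}
\begin{proof}
We use one general observation. Suppose that activities start with a stationary intensity $\Lambda$, where $\E\Lambda\le C\rho$. Suppose that they last independent times with survival function $\bar G$ and density $g$ satisfying Assumption~\ref{as:time}. Then
\begin{equation}\label{eq:inf}
\begin{aligned}
\text{number in progress}&=\bar G*\Lambda+\text{noise},\\
\text{completion intensity}&=g*\Lambda+\text{noise}.
\end{aligned}
\end{equation}
To see this, proceed as in Lemma~\ref{lem:id}. Sum, over the activities in progress at time $s$, their expected contribution at time $t$ given their age. Aging and completions form a martingale. A start adds $\bar G(t-s)$ or $g(t-s)$, and compensating the starts gives the convolutions. All jumps are bounded by $Ce^{-(t-s)/C}$.

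\emph{The rate at which recharges begin.}
Within the pattern this intensity is $\Gamma=\Gamma_0+\sum_{\ell=1}^k\Gamma_\ell$, where $\Gamma_0$ is the completion intensity of solo services. Solo services start at position $i$ with the small intensity $\rho\mathbf 1\{Q_i=0\}$. By \eqref{eq:inf}, $\Gamma_0$ is small.

For each home $\ell$, apply \eqref{eq:id} to
\[
\chi_\ell(i,a)=h_i(a)\bigl(\mathbf 1\{i=\ell-1\}-\mathbf 1\{i=k\}\bigr),
\]
with positions taken modulo $k$. Its $\varpi$-mean is $1/m-1/m=0$. Call the resulting kernels $\psi_{\ell i}$. Sum over $\ell$ and substitute $Q_i^i=Q_i-\sum_{\ell\ne i}Q_i^\ell$. This gives
\[
\sum_{\ell=1}^k\Gamma_\ell=H_k+\text{noise}-\sum_i\psi_{ii}*dQ_i+J',
\qquad
J:=\sum_i\sum_{\ell\ne i}(\psi_{ii}-\psi_{\ell i})*Q_i^\ell .
\]
Here we used that $\psi*Y$ is absolutely continuous with derivative $\psi*dY$, by Fubini's theorem. Next,
\[
dQ_i=\bigl(H_{i-1}-\rho+\rho\mathbf 1\{Q_i=0\}\bigr)\,dt+\text{martingale increment}.
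\]
So $\psi_{ii}*dQ_i$ is small, by Lemma~\ref{lem:pf}. We conclude that
\begin{equation}\label{eq:Gamma}
\Gamma=\rho+\xi+J',\qquad \xi\text{ small}.
\end{equation}
Only visitors appear in $J$, so $|J|$ is bounded by the convolution of $I$ with a short kernel.

\emph{One pattern.}
Let $\bar R$ and $g$ be the survival function and density of $R_\pi$. Put $\tilde J=\bar R*J'=J-g*J$. Define $A$ by writing the number of servers committed to the pattern as
\begin{equation}\label{eq:Zpi}
Z_\pi=\rho(m+r_\pi)+A+I+\tilde J .
\end{equation}
The difference $Z_\pi-I$ counts the servers that are serving or charging. Every customer is served at once in the plan, so services start at each position at rate $\rho$. By \eqref{eq:inf} and \eqref{eq:Gamma}, $A$ equals $\bar R*\xi$ plus noise, and is therefore small.

The drift of $Z_\pi-I$ is the rate of starts minus the rate of completions, summed over services and recharges. By \eqref{eq:inf}, it equals $\Gamma-g*\Gamma$ plus noise. Subtracting $\tilde J'=J'-g*J'$ gives
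\[
dA=a\,dt+dM_A,\qquad a=\xi-g*\xi+\text{noise}.
\]
Here $a$ is small, and $M_A$ is a martingale with $\E(M_A(L)-M_A(0))^2\le C\rho L$.

\emph{All patterns.}
The customers outside the patterns with tokens form an independent $M/G/\infty$ queue. Its arrival rate is at most $\lambda$, and its holding time has hazard rate at most $b$. Its centered occupancy has the same kind of decomposition as $A$, with means zero and variances at most $C\lambda$. We include it among the processes $A$.

There are at most $d$ independent terms, and $\sum_\pi\rho_\pi\le\lambda$. Hence $\sum A(0)$ and $\sum a(t)$ have means at most $Cd$ in absolute value and variances at most $C\lambda$. Minkowski's and Doob's inequalities give
\[
\Bigl\|\sup_{0\le t\le L}\Bigl|\sum A(t)\Bigr|\Bigr\|_2\le C_L\sqrt\lambda .
\]

Let $\mathbf I$ be the total number of visitors. By Lemma~\ref{lem:idle} and independence, $\E e^{\mathbf I/C}\le C^d$. The process $\mathbf I$ decreases only when a customer arrives. Its supremum on $[0,L]$ is therefore $\mathbf I(L)$ or a left limit at an arrival time. Summing over the Poisson arrivals gives
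\[
\E\exp\Bigl(\sup_{[0,L]}\mathbf I/C\Bigr)\le(1+\lambda L)\,C^d,
\qquad\text{so}\qquad
\Bigl\|\sup_{[0,L]}\mathbf I\Bigr\|_2\le C_L\sqrt\lambda .
\]
Finally, $\sum_\pi|\tilde J|\le Ce^{-\,\cdot/C}*\mathbf I$. On $[0,L]$, the right side is at most its value at $0$ plus $C\int_0^L\mathbf I$, and this has $L^2$ norm at most $C_L\sqrt\lambda$. Now sum \eqref{eq:Zpi} over the patterns and apply Lemma~\ref{lem:round}.
\end{proof}

\subsubsection*{Step 6: dropped missions}
In this step the length of a mission includes its recharge. It consists of at most $K$ services, at most $K$ waits as a visitor, and one recharge. Each wait ends within $N\le C\rho$ arrivals of a Poisson stream of rate $\rho$. Given the past at its start, the length therefore has mean at least $1/b$ and second moment at most $C$. In particular, its expected excess over $L$ is at most $C/L$. Fix $L$ so that this is at most $1/(2b)$.

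Let $Y(t)$ be the number of dropped missions in progress, and let $Y_{\rm old}(t)$ count those that began before $t-L$. The process $Y$ increases only when a mission is dropped, and just after such a time $Y=Z-c$. Considering the last drop in $[t-L,t]$, if there is one, gives
\[
Y(t)\le\sup_{t-L\le s\le t}(Z(s)-c)^++Y_{\rm old}(t),\qquad t>L.
\]

Let $q(t)$ be the expected number of missions dropped in $(0,t]$. Integrating the last inequality yields
\[
\frac{q(t)}{b}-O(1)\le\int_0^t\E Y(s)\,ds
\le t\,\E\sup_{[0,L]}(Z-c)^++\frac{q(t)}{2b}+O(1).
\]
The terms $O(1)$ account for the interval $[0,L]$ and for missions in progress at times $0$ and $t$. They are bounded in $t$ because the plan is stationary.

Every lost customer belongs to a dropped mission, and a mission has at most $K$ customers. Thus
\[
\alpha\le2bK\,\E\bigl(V-\beta\sqrt\lambda\bigr)^+,
\qquad V:=\sup_{[0,L]}(Z-c^*)^+ .
\]
For $y>0$ we have $\E(V-y)^+\le\min\{\|V\|_2,\ \E V^2/(4y)\}$. Lemma~\ref{lem:Z} now gives $\alpha\le C\sqrt\lambda/(1+\beta)$. \qed

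\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, fix $c$ and a policy, and let $D$ be as in \eqref{eq:budget}. Constants may now depend on $F$ and $\theta$. We may assume that $\lambda$ is large and $D\le\sqrt\lambda$, so that $c\le C\lambda$.

Since $p^*=\E X$, the expected total energy left over in closed missions is at most
\[
n_t-\lambda t\,\E X+\ell_t\le CDt .
\]
Put $\varepsilon=C_1D/\lambda$. Call the last customer of a closed mission \emph{tight} if it waited at most $\varepsilon$ and left at most $\varepsilon$ in the battery. If $C_1$ is large, Markov's inequality and \eqref{eq:budget} show that the expected number of tight customers by time $t$ is at least $\lambda p^*t/2$, for all large $t$.

We now bound this number from above. Let $\bar f$ bound the density of $F$. A tight customer who arrives at time $s$ is served from a charge in $[X,X+\varepsilon]$. There are three cases.
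\begin{enumerate}
\item It is the first customer of its mission. Then $X\ge1-\varepsilon$, which accounts for at most $\lambda t\bar f\varepsilon$ customers in expectation.
\item The preceding service of its mission began at or after $s$. That service then lasted at most $\varepsilon$, which accounts for at most $\lambda tb\varepsilon$ customers.
\item The preceding service began before $s$. Just before $s$, the server was then idle, or in a service that ends by $s+\varepsilon$. The set of such servers and their remaining charges are independent of $X$. On average, at most $b\varepsilon c$ of them are in service. Each fits $X$ to within $\varepsilon$ with probability at most $\bar f\varepsilon$. This accounts for at most $\lambda\bar f\varepsilon(\iota_t+b\varepsilon ct)$ customers.
\end{enumerate}
Adding the cases and using \eqref{eq:budget} gives $\lambda p^*/2\le C\lambda\varepsilon D\le CD^2$. Hence $D\ge\sqrt\lambda/C$. \qed

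\subsection{Three matching theorems}\label{app:facts}
We use the following published results.
\begin{description}
\item[(M1)] For two independent samples of $n$ uniform points in a square, the expected length of a shortest perfect matching between them is $\Theta(\sqrt{n\log n})$ \cite{AKT}.
\item[(M2)] Give $n$ uniform points in a square independent fair signs. An \emph{up-right matching} pairs minus points with plus points that lie above and to the right of them. A maximum up-right matching leaves $\Theta(\sqrt n\log^{3/4}n)$ points unmatched in expectation \cite{Shor86,LS,RT88}. One is obtained by sweeping from left to right and pairing each plus point with the highest unmatched minus point already seen below it \cite{KLM,Shor86}.
\item[(M3)] There is an online algorithm, not told $n$, that packs $n\ge2$ independent uniform items from $[0,1]$ into an expected $n/2+O(\sqrt{n\log n})$ unit bins \cite{Shor91}.
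\end{description}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
\emph{Timetables.}
Choose a packing $\nu$ of cost at most $\tau+1/\lambda$. Launch planned missions as a Poisson process with intensity $\lambda\,dt\,\nu(d\x)$. A planned mission $(x_1,\dots,x_k)$ holds a server for $k$ consecutive exponential \emph{windows} of rate $\mu$, followed by a recharge padded to law $R_\x$.

During window $i$ the server may take one customer with requirement at most $x_i$. The window then ends with that service. By memorylessness, the window lengths can still be taken to be i.i.d.\ and independent of the launches and the customers. The mission actually flown is permitted, by Assumption~\ref{as:battery}.

A planned mission is dropped if it was launched before time $0$ or finds no free server. The servers form an $M/G/c/c$ system with offered load $a\le c+1$. Erlang's formula gives the blocking probability
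\[
\Bigl(\sum_{j=0}^c\frac{c(c-1)\cdots(c-j+1)}{a^j}\Bigr)^{-1}\le\frac{C}{\sqrt c}.
\]
Since $\nu(\M)\le1$ and $c\ge\lambda/b$, missions are dropped at rate at most $C\sqrt\lambda$.

\emph{Streams.}
Let $F_{ki}$ be the image, under the $i$th entry, of the restriction of $\nu$ to missions of length $k$. These measures sum to $F$. Send a customer with requirement $x$ to stream $(k,i)$ with probability $(dF_{ki}/dF)(x)$.

In this stream, customers and window openings are independent Poisson processes with the same intensity $\lambda\,dt\,F_{ki}(dx)$. We include the windows of dropped missions. Passing to quantiles, both have uniform marks and a common rate $\lambda'\le\lambda$. A customer with mark $u$ fits a window with mark $v$ whenever $u\le v$.

\emph{Matching.}
In each stream we match online, starting afresh at every integer time and ignoring abandonments and window closings. We claim that the expected number of unmatched points of the current unit interval is at most $C\Psi_\theta(\lambda)$ at all times.

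If $\theta=\infty$, give each arriving customer the lowest unmatched window that fits. After reflecting the marks, this is the sweep in (M2), and the claim follows.

If $\theta<\infty$, represent a customer by an item of size $1/3+u/6$, and a window by an item of size $2/3-v/6$. These fit in one bin exactly when $u\le v$. Add fictitious items at rate $4\lambda'$, uniform on $[0,1]\setminus[1/3,2/3]$. The items are now i.i.d.\ uniform on $[0,1]$. Run the algorithm of (M3), and match a customer to a window when they come to share a bin.

After $n$ items, the expected number of items above $1/2$ is $n/2$. So the expected number of bins without such an item is $O(\sqrt{n\log n})$, and each of them holds at most two customers. Any other customer shares a bin with an item in $(1/2,2/3)$, which is a window, and with no second customer. Customers and windows are equally numerous in expectation, so the claim follows in this case too.

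\emph{Losses.}
A matched customer is served at the moment of matching, unless it has abandoned, its window has closed, or the mission was dropped. The matching in a stream is independent of the patience times and of the lengths of that stream's windows. By the claim, the expected total time that points spend unmatched in a unit interval is at most $C\Psi_\theta(\lambda)$.

Closed windows therefore spoil at most $C\mu\Psi_\theta(\lambda)$ matches per unit time. For $\theta<\infty$, abandonments spoil at most $C\theta\Psi_\theta(\lambda)$. For $\theta=\infty$ they spoil none, since customers are matched on arrival. Add the unmatched customers, sum over at most $K^2$ streams, and add at most $K$ customers for each dropped mission. \qed

\subsection{Proof of Theorem~\ref{thm:reserve}}\label{app:reserve}
\emph{Permitted missions.}
By \eqref{eq:Ftheta}, a single customer is always permitted, because $2/3+4\delta<1$. Three customers never are, because $4/3-4\delta>1$. Almost surely, two long customers are not permitted either. A long customer with mark $u$ and a short one with mark $u'$ can be served
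\[
\text{long first iff } u\le u',
\qquad\qquad
\text{short first iff } (1+\vartheta)^2u\le u'.
\]
Call these missions \emph{forward} and \emph{reverse} pairs. Forward pairs with equal marks form a packing, so $p^*=1/2$.

\emph{Accounting.}
Fix $c$ and a policy, and let $D$ be as in \eqref{eq:budget}. All counts below are expectations, for customers who arrived and missions that closed by a large time $t$. Constants may depend on $\vartheta$ and $\theta$.

The number of one-trip missions is $2n_t-(\lambda t-\ell_t)\le CDt$. So at most $CDt$ long customers are outside the pairs. The same holds for short customers, because the two kinds have equal arrival rates.

The marks of all long customers and of all short customers have the same expected sum. The nonnegative gaps $u'-u$ of the pairs therefore sum to at most $CDt$. A reverse pair with $u'\ge1/4$ has gap at least $(1-(1+\vartheta)^{-2})/4$, so there are at most $CDt$ such pairs. Hence all but $CDt$ of the customers with marks at least $1/4$ lie in forward pairs.

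\emph{Two Poisson processes.}
Attach each customer's service time $T$ to it in advance. Represent a long customer arriving at time $s$ by the point $(s+T,u)$, and a short customer arriving at $s'$ by $(s',u')$. Extend the arrivals to negative times. This adds a number of points at positive times whose expectation is finite and does not depend on $t$; we leave them unmatched.

By the displacement theorem, we obtain two independent homogeneous Poisson processes of intensity $\lambda/2$ on $\mathbb R\times[0,1]$. They do not depend on the policy.

In a forward pair, $|s'-(s+T)|$ is at most the sum of the two waiting times and the server's idle time between the services. By \eqref{eq:budget} and the bound on gaps, the forward pairs form a matching of expected total length at most $CDt$. If $\theta=\infty$, nobody waits. Then $s'\ge s+T$ and $u'\ge u$, so the matching is up-right.

\emph{A random square.}
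Choose $s_0$ uniformly in $[0,t-1/2]$ and $v$ uniformly in $[1/4,1/2]$, independently of everything else. Restrict the points and the matching to the square $[s_0,s_0+1/2]\times[v,v+1/2]$.

A given point falls in the square with probability at most $C/t$. A given pair is cut by its boundary with probability at most $C/t$ times its length. Therefore, as $t\to\infty$,
\begin{equation}\label{eq:square}
\E[\text{length}+\text{number of unmatched points}]\le CD+o(1)
\end{equation}
for the restricted matching. The square contains two independent uniform samples, whose sizes are Poisson with mean $\lambda/8$.

If $\theta=\infty$, then (M2) and \eqref{eq:square} give $CD\ge\sqrt\lambda\,(\log\lambda)^{3/4}$ for large $\lambda$.

If $\theta<\infty$, discard randomly chosen points of the larger sample until the sizes agree. This removes $O(\sqrt\lambda)$ points in expectation. Pair the remaining unmatched points arbitrarily, at a cost of at most $1$ each. By (M1) and \eqref{eq:square}, $C(D+\sqrt\lambda)\ge\sqrt{\lambda\log\lambda}$ for large $\lambda$. This proves the theorem. \qed

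\end{document}
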